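# A Short Proof of the Proximal Point Theorem for Smooth Monotone Vector Fields on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth monotone vector field on a finite-dimensional Hadamard manifold, the proximal point algorithm with bounded positive parameters is well defined, and it converges to a singularity whenever one exists. This theorem of da Cruz Neto, Ferreira, Lucambio Pérez and Németh will be deduced from a single inequality, obtained by differentiating a squared distance twice. Neither triangle comparison nor the theory of strongly monotone vector fields is needed.

## 1 Introduction

The analysis of an implicit method has two parts: each step must have exactly one solution, and the resulting sequence must converge. For the proximal point algorithm on manifolds these parts are usually treated with different tools. We shall obtain both from the same estimate.

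The problem under consideration is

$$\text{find } p\in H \text{ such that } X(p)=0, \tag{1}$$

where $H$ is a Hadamard manifold and $X$ is a smooth monotone vector field. R. T. Rockafellar [14] studied the proximal point algorithm in Hilbert spaces, and O. P. Ferreira and P. R. Oliveira [7] carried it over to convex functions on $H$. For problem (1), J. X. da Cruz Neto, O. P. Ferreira, L. R. Lucambio Pérez and S. Z. Németh [6] introduced the iteration

$$(X+\lambda_k\operatorname{grad}\rho_{p_k})(p_{k+1})=0,\qquad \rho_a=\tfrac12 d^2(\cdot,a), \tag{2}$$

with $0<\lambda_k<\tilde\lambda$. Their main result [6, Section 5.2 and Theorem 2] says that (2) determines a unique sequence from each starting point, and that this sequence converges to a solution of (1) if there is one. They solve (2) through an existence theorem for strongly monotone fields, and they prove convergence by triangle comparison. C. Li, G. López and V. Martín-Márquez [9] extended the result to set-valued fields. P. Chaipunya and F. Kohsaka [4] treat Hadamard spaces, taking the solvability of each step as a hypothesis.

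To illustrate our argument, take $H=\mathbb R^n$ and $F=I+X$. Expanding a square and discarding the cross term, which is nonnegative, gives

$$\|F(p)-F(q)\|^2\ge\|p-q\|^2+\|X(p)-X(q)\|^2,$$

an estimate going back to G. J. Minty [11]. On a manifold, $X(p)$ and $X(q)$ lie in different tangent spaces, but their *lengths* can still be subtracted. For $F(p)=\exp_pX(p)$ we shall prove that

$$d^2(F(p),F(q))\ge d^2(p,q)+\big(\|X(p)\|-\|X(q)\|\big)^2.$$

A proximal step inverts a map of this form. The first term on the right makes the inversion possible. When $q$ is a singularity, the second term forces convergence.

The ingredients have precedents. The closest is due to S. Z. Németh [13], who extended Minty's theorem by showing that $F$ does not decrease distances and is a homeomorphism. Thus Corollary 1 below is his result. Li, López, Martín-Márquez and Wang [10] related monotonicity to firm nonexpansiveness of the resolvent, using convexity of the distance between geodesics. Our second-derivative bound is the differential form of a quadrilateral inequality of Reshetnyak type; see N. J. Korevaar and R. M. Schoen [8, Section 2.1]. (The accounts of [8, 10, 13] are from memory.) The last lines of the proof are the classical Fejér argument, also used in [6].

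What is offered here is the shorter route. Keeping the remainder term in the convexity estimate lets one direct computation serve the whole theorem. None of the results just mentioned is assumed.

## 2 Basic Concepts

Throughout, $H$ is a *Hadamard manifold*: a finite-dimensional, connected, complete, simply connected Riemannian manifold whose sectional curvature is nonpositive. We choose the sign of the curvature tensor so that this last condition reads $\langle R(u,v)v,u\rangle\le0$. Vector fields are smooth, and geodesics may be constant. We use three textbook facts [3].

* **Hopf–Rinow theorem.** The metric space $(H,d)$ is complete, and its bounded sequences have convergent subsequences.
* **Cartan–Hadamard theorem.** The map $(p,v)\mapsto(p,\exp_pv)$ is a diffeomorphism from $TH$ onto $H\times H$. Hence two points are joined by a unique geodesic $[0,1]\to H$, which is minimizing and depends smoothly on them.
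* **Equations of a family of geodesics.** Let $\Gamma(s,t)$ be smooth, with each $\Gamma(\cdot,t)$ a geodesic. Put $S=\partial_s\Gamma$ and $J=\partial_t\Gamma$, and write $D_s,D_t$ for the covariant derivatives. Then

$$D_sS=0,\qquad D_tS=D_sJ,\qquad D_s^2J=-R(J,S)S. \tag{3}$$

Given geodesics $\alpha$ and $\beta$, let $\Gamma(\cdot,t):[0,1]\to H$ be the geodesic from $\alpha(t)$ to $\beta(t)$, and set

$$E(t)=d^2(\alpha(t),\beta(t))=\int_0^1\|S\|^2\,ds.$$

The first two equations in (3) give

$$E'(t)=2\int_0^1\langle D_sJ,S\rangle\,ds=2\langle J,S\rangle\Big|_{s=0}^{s=1}. \tag{4}$$

If $\alpha\equiv a$, then $J(0,t)=0$ and $S(1,t)=-\exp_{\beta(t)}^{-1}a$, so (4) reduces to the familiar formula

$$\operatorname{grad}\rho_a(p)=-\exp_p^{-1}a. \tag{5}$$

## 3 Monotone Vector Fields

Following Németh [12], a vector field $X$ is called *monotone* if $s\mapsto\langle X(\gamma(s)),\gamma'(s)\rangle$ is nondecreasing for every geodesic $\gamma$. Positive multiples of a monotone field are monotone. To a vector field $X$ we associate the smooth map

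$$F_X:H\to H,\qquad F_X(p)=\exp_pX(p).$$

**Lemma 1.** *If $X$ is monotone, then for all $p,q\in H$,*

$$d^2(F_X(p),F_X(q))\ge d^2(p,q)+\big(\|X(p)\|-\|X(q)\|\big)^2. \tag{6}$$

*Proof.* Use the notation of Section 2 with $\alpha(t)=\exp_p tX(p)$ and $\beta(t)=\exp_q tX(q)$. By (4) and monotonicity along $\gamma=\Gamma(\cdot,0)$,

$$\tfrac12E'(0)=\langle X(q),\gamma'(1)\rangle-\langle X(p),\gamma'(0)\rangle\ge0.$$

Since $\alpha$ and $\beta$ are geodesics, $D_tJ=0$ at $s=0$ and $s=1$. Differentiating (4) and using (3), we obtain

$$\tfrac12E''(t)=\langle J,D_sJ\rangle\Big|_{s=0}^{s=1}
=\int_0^1\Big(\|D_sJ\|^2-\langle R(J,S)S,J\rangle\Big)ds
\ge\Big(\int_0^1\|D_sJ\|\,ds\Big)^2,$$

by the sign of the curvature and the Cauchy–Schwarz inequality.

In a parallel orthonormal frame along $\Gamma(\cdot,t)$, the field $J(\cdot,t)$ is a curve in $\mathbb R^n$, and the last integral is its length. The endpoints of this curve have norms $\|\alpha'(t)\|=\|X(p)\|$ and $\|\beta'(t)\|=\|X(q)\|$. Hence $\frac12E''(t)\ge(\|X(p)\|-\|X(q)\|)^2$ for every $t$. Now (6) follows from Taylor's formula $E(1)=E(0)+E'(0)+\frac12E''(\tau)$, valid for some $\tau\in(0,1)$. □

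**Corollary 1.** *If $X$ is monotone, then $F_X$ is a bijection of $H$.*

*Proof.* By (6), the map $F=F_X$ does not decrease distances, so it is injective. Its image is closed: if $F(q_j)$ converges, then $\{q_j\}$ is a Cauchy sequence, and its limit is mapped to $\lim F(q_j)$.

For $v\in T_pH$ and $h>0$ we have $d(F(p),F(\exp_p hv))\ge h\|v\|$. Dividing by $h$ and letting $h\to0$ gives $\|dF_pv\|\ge\|v\|$. By the inverse function theorem the image is therefore also open. As $H$ is connected, $F(H)=H$. □

## 4 The Proximal Point Algorithm

### 4.1 Existence and Convergence of the Proximal Sequence

We state the theorem under the condition $\sum_k\lambda_k^{-2}=\infty$ of H. Brézis and P.-L. Lions [2], which costs no extra work; see [1] for related results on Hadamard manifolds. It holds in particular under the hypothesis $0<\lambda_k<\tilde\lambda$ of [6].

**Theorem 1.** *Let $X$ be a smooth monotone vector field on a Hadamard manifold $H$, let $p_0\in H$, and let $\lambda_k>0$ for all $k\ge0$.*

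1. *For each $k$, equation (2) has exactly one solution $p_{k+1}$.*
2. *If $X$ has a singularity and $\sum_k\lambda_k^{-2}=\infty$, then $\{p_k\}$ converges to a singularity of $X$.*

*Proof.* By (5), equation (2) says that $\exp_{p_{k+1}}^{-1}p_k=X(p_{k+1})/\lambda_k$, that is,

$$F_{X/\lambda_k}(p_{k+1})=p_k. \tag{7}$$

Thus item 1 follows from Corollary 1.

Let $z$ be any singularity of $X$, so that $F_{X/\lambda_k}(z)=z$. Lemma 1, applied to $X/\lambda_k$ at the points $p_{k+1}$ and $z$, gives

$$d^2(p_k,z)\ge d^2(p_{k+1},z)+\lambda_k^{-2}\|X(p_{k+1})\|^2. \tag{8}$$

Hence $\{p_k\}$ is bounded and $\sum_k\lambda_k^{-2}\|X(p_{k+1})\|^2\le d^2(p_0,z)$. Since $\sum_k\lambda_k^{-2}=\infty$, we have $\liminf_k\|X(p_k)\|=0$. By boundedness and the continuity of $X$, some subsequence converges to a point $p_*$ with $X(p_*)=0$.

Now take $z=p_*$ in (8). The sequence $d(p_k,p_*)$ is nonincreasing and has a subsequence tending to $0$. Therefore $p_k\to p_*$. □

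### 4.2 Example

The form (7) is also convenient for computing. The field $X(x)=(x_1x_3,\,x_2x_3,\,x_3^2-1)$ on the hyperboloid model of the hyperbolic plane is considered in [6, Section 5.4]. It is the gradient of the convex function $x_3=\cosh r$, where $r$ is the distance to $o=(0,0,1)$. So it points away from $o$ and has length $\sinh r$. By (7), the iterates stay on the geodesic segment from $o$ to $p_0$, and the distances $r_k=d(p_k,o)$ satisfy

$$r_k=r_{k+1}+\lambda_k^{-1}\sinh r_{k+1}.$$

Squaring this identity and discarding the cross term gives exactly (8).

## 5 Conclusion

The main theorem of [6] has been reduced to inequality (6). Monotonicity gives the sign of a first derivative, and curvature bounds a second derivative. Neither hypothesis is used again, apart from the role of curvature in the Cartan–Hadamard theorem.

The proof in [6] quotes three results that are no longer needed: the triangle comparison theorem, the description of monotonicity by parallel transport, and the strong monotonicity of $\operatorname{grad}\rho_a$ (the last two from [5]). Its differential criterion for strong monotonicity, its coercivity lemma, its minimization of the squared norm of a field and its three-point estimate also disappear.

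The shortest alternative we know of combines Németh's theorem [13] with the convergence argument of [6]. That route still needs two separate geometric estimates, one for solvability and one for convergence, and it relies on comparison theory. Here there is one estimate, proved in full from the equations (3).
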